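\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{tm}{Theorem}
\newtheorem{cy}{Corollary}
\newtheorem{pn}{Proposition}
\newtheorem{lm}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp limits on low-order homogeneous loglinear models\\ of spike synchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loglinear models of Kass, Kelly and Loh express the probability that a set
of neurons spikes within one time bin as a product of firing probabilities and
interaction factors. These models were justified for a fixed number of neurons,
with the suggestion that larger ensembles be handled by discarding interactions
of high order. We determine how far this can be taken when the interactions are
homogeneous, meaning that each depends only on the number of neurons involved.
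Suppose $\nu$ neurons each spike with probability $p$, no interaction has order
above $d$, and $\nu p\ge C_0d$, where $C_0$ is an absolute constant. Then the
$k$-way log interaction is at most $(C_0d/\nu p)^{k-1}$ in absolute value. Apart
from the constant, this bound is attained for all $k$ at once. Moreover, for
$2\le\zeta<1/p$, the lowest order at which a homogeneous model can give every
pair an excess synchrony $\zeta$ is comparable to $1+\zeta\nu p$. The order must
therefore grow linearly with the population. Homogeneity cannot be dropped: with
equal firing probabilities, homogeneous models of order $d$ have population Fano
factor $O(d)$, whereas we construct heterogeneous models of order three whose
Fano factor grows like $\log(1/p)$, the fastest growth possible at that order.
\end{abstract}

\section{Introduction}

Electrode arrays record a hundred or more neurons at once, and a recurring
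question about such recordings is whether groups of neurons fire together more
often than their individual rates would predict. Kass, Kelly and Loh (2011),
hereafter KKL, approach the question by cutting time into bins of width $\delta$
and attaching an interaction factor to each set of two or more neurons. The
probability that all neurons in a set spike in a given bin is the product of
their firing probabilities and of the factors of all its subsets. For a fixed
number $\nu$ of neurons, Theorems 1 and 3 of KKL give these factors a
continuous-time meaning as $\delta\to0$. There are about $2^\nu$ factors, so the
first tactic KKL suggest for reducing dimension is to keep only those of low
order.

The factors cannot be chosen freely. Probabilities of complete spiking patterns
are recovered by inclusion and exclusion, and once the high-order interactions
have been discarded some of them may come out negative. This paper asks how large
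an ensemble a model of a given order can describe. For homogeneous interactions
we answer the question up to an absolute constant, uniformly in the order, the
number of neurons and the bin width. If all pairs show a fixed excess synchrony,
the order has to be proportional to the expected number of spikes per bin.

The parameters in question are the log-mean linear parameters of Roverato,
Lupparelli and La Rocca (2013), who point out that their range has a complicated
structure. In statistical mechanics the model of order two is known as the
Kirkwood closure. Ambartzumian and Sukiasian (1991), Kuna, Lebowitz and Speer
(2007) and Frommer (2025) give sufficient conditions for it to exist at low
density, and the last two papers also consider closures of higher order. Our main
result is a necessary condition that covers all orders. Amari et al.\ (2003)
argued, in terms of the classical loglinear parameters, that widely dispersed
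population activity calls for higher-order interactions. Wong and Ben Chaouch
(2026) note that setting all \emph{moments} above order $d$ to zero limits the
mean count to $d$, since it rules out patterns with more than $d$ events.
Discarding \emph{interactions} imposes no such ceiling, as independent neurons
show. Our bound is closer in spirit to the theorem of Marcinkiewicz (1939) on
polynomial cumulant generating functions and to its quantitative relatives
[Michelen and Sahasrabudhe (2019), Eremenko and Fryntov (2021)]. Those results
assume that a transform has no zeros in a complex region. Here the polynomial
identity is available only at finitely many integers, and zero-free regions have
to be derived.

\subsection{A motivating example}\label{sec:example}

The recording analyzed by KKL has 125 units and uses $\delta=5$ milliseconds. For
one pair they estimate the logarithm of the excess synchrony, after allowing for
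network activity, to be $0.82$. Imagine an ensemble in which every pair has this
excess, $\zeta=e^{0.82}$, and every neuron fires 10 spikes per second, so that
$p=0.05$. In the model with only pairwise interactions, the probability that one
neuron spikes given that all the others do is $p\zeta^{\nu-1}$. This exceeds 1 as
soon as $\nu\ge5$.

Negative three-way interactions can offset the excess, further interactions can
correct those, and so on. By Theorem \ref{tm:sharp} below, order 17 is enough for
125 neurons. The construction is crude, however, for it makes patterns with 17 or
more spikes all but impossible. One might hope that a well-chosen sequence of
corrections would need far fewer orders in a large ensemble. We show that it can
save at most a constant factor.

\subsection{Overview of approach}

In a homogeneous model of order $d$ with equal rates, the probability that $k$
given neurons spike is $e^{f(k)}$, where $f$ is a polynomial of degree at most
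$d$. The usual way to bound the degree of such a polynomial from below is
Markov's inequality [cf.\ Nisan and Szegedy (1994)]. That inequality carries a
factor $d^2$, and so leads only to the square root of the bound we want.

We use the fact that the same probabilities have a second interpolant $F$, built
from the distribution of the spike count. The two interpolants agree at
$0,1,\ldots,\nu$, so Rolle's theorem gives $F'-f'F$ a zero between each pair of
consecutive integers. This accounts for nearly all its zeros and makes it very
small in a complex half-disc. Nonnegativity of the count distribution controls
the main part of $F$ in that half-disc, and the approximate differential equation
passes this control to $f'$. The gain comes from the geometry: at a boundary
point of a half-disc a derivative of a polynomial costs a factor $d$, whereas at
the end of an interval it costs $d^2$.

Section \ref{sec:models} defines the models. Section \ref{sec:hom} treats
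homogeneous interactions and Section \ref{sec:het} heterogeneous ones. Section
\ref{sec:disc} is a discussion, and the Appendix contains the proofs.

\section{Loglinear models for $\nu$ neurons}\label{sec:models}

Fix a time bin and $\nu\ge2$. Let $X^i=1$ if neuron $i$ spikes in the bin and
$X^i=0$ otherwise. Write
\[
P_A=P(X^i=1\ \mbox{for all } i\in A),\qquad p_i=P_{\{i\}},\qquad
K=\sum_{i=1}^\nu X^i,\qquad \Lambda=\E K .
\]
By a \emph{model} we mean a probability distribution for $(X^1,\ldots,X^\nu)$
with all $P_A>0$. As in Sections 5.1 and 6.1 of KKL, its interaction factors
$\zeta_\Xi$ are defined by
\begin{equation}\label{eq:model}
\log P_A=\sum_{i\in A}\log p_i+\sum_{\Xi\subseteq A:\,|\Xi|\ge2}\log\zeta_\Xi
\qquad\forall A\subseteq\{1,\ldots,\nu\}.
\end{equation}
The probabilities may be marginal, with $p_i\approx\lambda^i(t)\delta$, or
conditional on spiking history, with
$p_i\approx\lambda^i(t|\mathcal H^i_t)\delta$. Our results hold in each bin and
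for each history, and involve no approximation in $\delta$.

A model has \emph{order $d$} if $\zeta_\Xi=1$ whenever $|\Xi|>d$. We always take
$d\ge2$. It is \emph{homogeneous} if $\zeta_\Xi=\zeta_{|\Xi|}$ depends only on
the size of $\Xi$, and it has \emph{equal rates} if $p_i=p$ for all $i$. In the
latter case the population Fano factor is
\begin{equation}\label{eq:fano}
\frac{\Var K}{\E K}=1-p+\frac{2p}{\nu}\sum_{i<j}\bigl(\zeta_{\{i,j\}}-1\bigr).
\end{equation}

For unequal rates, arrange the firing probabilities as
$p_{(1)}\ge\cdots\ge p_{(\nu)}$ and put
\[
\Lambda_*=\max_{1\le j\le\nu}j\,p_{(j)} .
\]
This equals $\Lambda$ when the rates are equal. In general
$\Lambda_*\ge\Lambda/[1+\log(p_{(1)}/p_{(\nu)})]$, as is seen by integrating
$\#\{i:p_i\ge s\}\le\min(\nu,\Lambda_*/s)$ over $0<s\le p_{(1)}$.

\section{Theoretical results: Homogeneous interactions}\label{sec:hom}

\subsection{A bound on all interactions}

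The main result says that once the number of spikes per bin is large compared
with the order, every interaction that was retained must be small.

\begin{tm}\label{tm:main}
There is an absolute constant $C_0\ge1$ such that every homogeneous model of
order $d$ with $\Lambda_*\ge C_0d$ satisfies
\[
|\log\zeta_k|\le\Bigl(\frac{C_0d}{\Lambda_*}\Bigr)^{k-1}
\qquad\forall k=2,\ldots,d.
\]
\end{tm}

Nothing is assumed about the signs or sizes of the interactions, and the firing
probabilities may be arbitrarily small. Applying the theorem conditionally on a
spike of one neuron gives a statement that needs no lower bound on $\Lambda$.

\begin{cy}\label{cy:fano}
Every homogeneous model of order $d$ with equal rates $p$ satisfies
\[
(\nu-1)p(\zeta_2-1)\le2C_0d,\qquad\mbox{and hence}\qquad
\frac{\Var K}{\E K}\le1+2C_0d .
\]
\end{cy}

The second bound extends to a model of order $d$ with $r$ cell types. If each
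type on its own is homogeneous with equal rates, the Cauchy--Schwarz inequality
gives $\Var K\le r(1+2C_0d)\E K$, whatever the interactions across types.

\subsection{Sharpness and the order required}

Part (a) of the next theorem shows that Theorem \ref{tm:main} cannot be improved,
apart from the constant, as a bound in terms of $d$, $k$ and $\Lambda_*$. Part
(b) matches Corollary \ref{cy:fano} in the setting of KKL, where $p$ is small and
the excess synchrony is fixed.

\begin{tm}\label{tm:sharp}
\textup{(a)} For all $2\le d\le\nu$ there is a homogeneous model of order $d$
with equal rates $p=1/e$ such that
\[
(-1)^k\log\zeta_k\ge\Bigl(\frac{d}{15\Lambda}\Bigr)^{k-1}
\qquad\forall k=2,\ldots,d.
\]
\textup{(b)} If $\nu/(\nu-1)\le\zeta<1/p$, there is a homogeneous model of order
$\lfloor(\nu-1)p\zeta\rfloor+3$ with equal rates $p$ and $\zeta_2=\zeta$.
\end{tm}

Since $\zeta-1\ge\zeta/2$ for $\zeta\ge2$, the following is immediate from
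Corollary \ref{cy:fano} and Theorem \ref{tm:sharp}(b).

\begin{cy}\label{cy:order}
Let $2\le\zeta<1/p$, and consider homogeneous models with equal rates $p$ and
$\zeta_2=\zeta$. The least order $d^*$ of such a model for $\nu$ neurons
satisfies
\[
\frac{(\nu-1)p\zeta}{4C_0}\le d^*\le(\nu-1)p\zeta+3 .
\]
For each $d\ge3$, the largest number $\nu^*$ of neurons in such a model of order
$d$ satisfies
\[
\frac{d-2}{p\zeta}\le\nu^*\le1+\frac{4C_0d}{p\zeta}.
\]
\end{cy}

Take $p=\lambda\delta$ with $\lambda$ and $\zeta\ge2$ fixed. As $\delta\to0$,
homogeneous pairwise models accommodate only $O(\log(1/\delta))$ neurons, by the
calculation in Section \ref{sec:example}. Three-way terms raise the capacity to
the order of $1/\delta$. From then on the capacity is only proportional to the
order.

\section{Theoretical results: Heterogeneous interactions}\label{sec:het}

It is natural to guess that the bound on the Fano factor in Corollary
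\ref{cy:fano} holds for all models of order $d$ with equal rates. This fails
already at order three, even if nearly all pairs have the same excess synchrony.

\begin{tm}\label{tm:het}
Let $0<p<1/8$, and let $R$ be the integer with $2^{-R-1}\le p<2^{-R}$. There is a
model of order three for $\nu=R2^{R-1}$ neurons, with equal rates $p$, in which
all $\zeta_\Xi\le2$, a fraction more than $1-1/R$ of the pairs have
$\zeta_{\{i,j\}}=2$, and
\[
\frac{\Var K}{\E K}\ge\frac14\log_2\frac1p .
\]
\end{tm}

The example is an arbitrarily small perturbation of a population that is switched
off entirely with probability $1/2$, an extreme form of the network states
discussed by KKL. Such a switch ordinarily creates interactions of every order.
We impose a parity rule on triples of active neurons, of the kind familiar from
the theory of two-graphs [Seidel (1976)]. The redundancy among the parity
constraints cancels exactly the interactions of order four and above.

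Two routine estimates show that the example uses the lowest possible order and has
the right dependence on $p$.

\begin{pn}\label{pn:low}
With equal rates $p$, the Fano factor is at most $2$ for every model of order
two, and at most $1+8\log(e/p)$ for every model of order three.
\end{pn}

\section{Discussion}\label{sec:disc}

For homogeneous interactions we have found, up to an absolute constant, the range
of ensemble sizes over which the low-order models of KKL can represent a fixed
excess synchrony. Beyond that range no probability distribution of the required
form exists, so more trials or a better fitting procedure cannot help. If a large
homogeneous population is seen to be synchronous, a low-order model of this form
can be correct only after the common fluctuations have been moved into the firing
rates, for instance by a network covariate such as the one KKL use.

The results concern the expansion (\ref{eq:model}) of joint spiking
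probabilities. They do not restrict classical loglinear, or maximum entropy,
models, which expand the probabilities of complete patterns and exist for all
parameter values. For fixed $\nu$ and fixed interaction factors the two sets of
interactions agree in the limit $p_i\to0$. Our results show that they are not
interchangeable in large ensembles.

Two questions remain. First, we have not computed $C_0$, and the value supplied by
the proof is far too large to give a numerical lower bound in the example of
Section \ref{sec:example}. Second, for heterogeneous models we have determined
the growth of the largest Fano factor only at orders two and three. We do not
know whether it is $O(d\log(e/p))$ at order $d$.

\appendix
\section*{Appendix}

We write $(a)_k=a(a-1)\cdots(a-k+1)$, $a_+=\max(a,0)$ and $z=x+iy$. Three
published results are used.

\smallskip\noindent
(I) [Coppersmith and Rivlin (1992).] There is an absolute constant $C$ such that
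a real polynomial of degree at most $d\le N$, bounded in modulus by 1 at
$0,1,\ldots,N$, is bounded by $Ce^{Cd^2/N}$ on $[0,N]$.

\smallskip\noindent
(II) [Bernstein's lemma; see Ransford (1995), Theorem 5.5.7.] A polynomial of
degree at most $d$, bounded by 1 on a segment of length $N$, is bounded by
$(\sqrt{s}+\sqrt{1+s})^{2d}\le e^{2d\sqrt s}$ at all complex points within
distance $sN$ of an endpoint.

\smallskip\noindent
(III) [The Carleman--Tsuji estimate; Tsuji (1959), Theorem III.67 and its
corollary, combined with the maximum principle.] Let $v\ge0$ be continuous and
subharmonic on a neighborhood of $|z-z_0|\le R$, and let $v^*(r)$ be its maximum
on $|z-z_0|\le r$. Let $\theta(t)$ be the angular measure of $\{v>0\}$ on the
circle $|z-z_0|=t$, except that $\theta(t)=\infty$ if $v>0$ on the whole circle.
If $0<r\le R/4$ and $v^*(r)>0$, then, with $C$ absolute,
\[
v^*(r)\le Cv^*(R)\exp\Bigl(-\pi\int_{2r}^{R/2}\frac{dt}{t\theta(t)}\Bigr).
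\]

We also need a standard consequence of (III). If $v_1$ and $v_2$ are two such
functions and $v_1v_2=0$ on the disc, then
\begin{equation}\label{eq:two}
v_1^*(r)v_2^*(r)\le C(r/R)^2v_1^*(R)v_2^*(R)\qquad\forall\,0<r\le R.
\end{equation}
Indeed, we may assume that $r\le R/4$ and that the left side is positive. By the
maximum principle, each function is then positive somewhere on every circle of
radius $t\ge r$. Hence $\theta_1(t)+\theta_2(t)\le2\pi$, so that
$\pi/\theta_1(t)+\pi/\theta_2(t)\ge2$. Multiplying the two estimates gives
(\ref{eq:two}).

\begin{proof}[Proof of Theorem \ref{tm:main}]
Choose $j$ with $jp_{(j)}=\Lambda_*$ and keep the $j$ neurons with the highest
rates. Retain a spike of neuron $i$ with probability $p_{(j)}/p_i$,
independently. This does not change the interaction factors, and
$j\ge\Lambda_*\ge d$. We may therefore assume equal rates $p$, with
$\Lambda=\nu p\ge C_0d$. Then $P_A=m_{|A|}$, where
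\[
m_k=p^ke^{f(k)},\qquad f(z)=\sum_{k=2}^d\binom zk\log\zeta_k,\qquad
\E(K)_k=(\nu)_km_k .
\]
Note that in this proof $f$ does not include the linear term $z\log p$.

Let $\eta\in(0,1/6]$ be an absolute constant, to be chosen in Step 3, and put
\[
J=\lfloor\eta\Lambda\rfloor,\qquad\varepsilon=d/J,\qquad M=\log(\Lambda/J).
\]
The letters $c,C,C_1,C_2,C_3$ denote positive absolute constants that depend on
neither $\eta$ nor $C_0$. The constant $C_0$ is chosen last. By taking it large
we may assume that $\varepsilon$ is as small as required, that
$J\ge\eta\Lambda/2$ and that $J\ge2+\log\Lambda$. In particular, $M\le J$.

\medskip\noindent
\emph{Step 1. A first bound on $f'$.} For $0\le k<\nu$ let
\[
\mu_k=\frac{\E[K(K)_k]}{\E(K)_k}=k+(\nu-k)\frac{m_{k+1}}{m_k}.
\]
Passing from $k$ to $k+1$ reweights the law of $K$ by the increasing function
$K-k$, so $\Lambda=\mu_0\le\mu_1\le\cdots\le\nu$. Let $n$ be the least index with
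$\mu_n\le2n$. Then $\Lambda/2\le n\le\lceil\nu/2\rceil$. For $k<n$ we have
$2k<\mu_k\le\min(\nu,2n)$, and hence $\Lambda/2\le\mu_k-k\le2n$ and
$\nu/2\le\nu-k\le\nu$. It follows that
\[
\frac12\le\frac{m_{k+1}}{pm_k}\le\frac{4n}{\Lambda}\le\frac nJ .
\]
Define
\[
\ell=\log(n/J)\ge\log3,\qquad\beta=d/\sqrt{Jn}=\varepsilon e^{-\ell/2},\qquad
g(z)=f(z+1)-f(z).
\]
We have shown that $|g(k)|\le\ell$ for $k=0,\ldots,n-1$. No upper bound on $\ell$
will be needed, because every power of $\ell$ lost below is absorbed by the factor
$e^{-\ell/2}$ in $\beta$.

Combining (I) and (II), as in Buhrman et al.\ (1999), gives
\[
|g(z)|\le C\ell\exp\bigl(Cd^2/n+Cd\sqrt{|z|/n}\bigr)\le C\ell e^{C\beta(J+|z|)} .
\]
Integrating $\pi^2f(z+w)/\sin^2(\pi w)$ around the strip
$|\operatorname{Re}w|\le1/2$ yields
\[
f'(z)=\frac\pi2\int_{-\infty}^\infty\frac{g(z-1/2+it)}{\cosh^2(\pi t)}\,dt .
\]
Since $\beta\le\varepsilon$ is small, we conclude that
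\begin{equation}\label{eq:first}
|f'(z)|\le C\ell e^{C\beta(J+|z|)}\qquad\forall z\in\mathbb C .
\end{equation}

\medskip\noindent
\emph{Step 2. An approximate differential equation.} Let $\pi_j=P(K=j)$ and
\[
\Phi_j(z)=p^{-z}\prod_{l=j+1}^\nu\Bigl(1-\frac zl\Bigr),\qquad
F=\sum_{j=0}^\nu\pi_j\Phi_j,\qquad
w_j=-\log p-\sum_{l=j+1}^\nu\frac1l .
\]
Then $\log(j/\Lambda)\le w_j\le\log((j+1)/\Lambda)$ for $j\ge1$, and $w_0=w_1-1$.
Consequently
\[
|w_{2J}+M|\le\log3,\qquad\sum_j\pi_j|w_j|\le2+\log\Lambda\le J .
\]
Since $|\log(1-w)+w|\le|w|^2$ for $|w|\le1/2$, we also have
\begin{equation}\label{eq:Phi}
\Phi_j(z)=e^{zw_j+e_j(z)},\qquad|e_j(z)|\le\frac{|z|^2}{2J}
\qquad\forall j\ge2J,\ |z|\le J,
\end{equation}
with $e_j$ real on the real axis.

For $k=0,\ldots,\nu$ we have $\Phi_j(k)=p^{-k}(j)_k/(\nu)_k\ge0$, so
$F(k)=e^{f(k)}$. By Rolle's theorem applied to $Fe^{-f}$, the function $F'-f'F$
has a zero $a_l\in(l-1,l)$ for each $l=1,\ldots,\nu$. It is $p^{-z}$ times a
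polynomial of degree at most $\nu+d-1$. Therefore
\[
F'(z)-f'(z)F(z)=p^{-z}\Pi(z)Q(z),\qquad
\Pi(z)=\prod_{l=2}^\nu\Bigl(1-\frac z{a_l}\Bigr),
\]
where $Q$ is a polynomial of degree at most $d$.

On the imaginary axis,
\[
|\Phi_j(iy)|\le|\Phi_0(iy)|\le(1+|y|)|\Pi(iy)|,\qquad
\Bigl|\frac{\Phi_j'(iy)}{\Phi_j(iy)}\Bigr|
=\Bigl|w_j-\sum_{l=j+1}^\nu\frac{iy}{l(l-iy)}\Bigr|\le|w_j|+2|y| .
\]
Hence $|Q(iy)|\le(1+J)(3J+|f'(iy)|)\le\ell e^{CJ}$ for $|y|\le J$, by
(\ref{eq:first}). By (II) and $d\le J$, a bound $|Q|\le\ell e^{CJ}$ holds
throughout $|z|\le J$.

Now let $x\ge0$ and $|z|\le J$. The factors of $\Pi$ with $l\le2J$ contribute at
most $\prod_{l=1}^{2J}(1+J/l)=\binom{3J}J\le8^J$. For $l>2J$ we have
$\log|1-z/a_l|\le-x/l+|z|^2/[2(l-1)^2]$. Thus
$|p^{-z}\Pi(z)|\le e^{CJ+xw_{2J}}$, and so
\[
|F'(z)-f'(z)F(z)|\le\ell e^{CJ-Mx}.
\]

The terms of $F$ with $j<2J$ are similarly small. On $|z|\le J$ they satisfy
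$|\Phi_j|\le8^J|\Phi_{2J}|\le e^{CJ-Mx}$. Cauchy's estimate on unit circles, with
$M\le J$, gives a bound of the same form for $\Phi_j'$ on $|z|\le J/2$. We remove
these terms and define
\[
G(z)=e^{z^2/J}\sum_{j\ge2J}\pi_j\Phi_j(z),\qquad q(z)=f'(z)+\frac{2z}J,\qquad
D=G'-qG .
\]
The preceding estimates and (\ref{eq:first}) give
\begin{equation}\label{eq:D0}
|D(z)|\le\ell e^{CJ-Mx}\qquad\forall x\ge0,\ |z|\le J/2 .
\end{equation}

\medskip\noindent
\emph{Step 3. Estimates up to the imaginary axis.} We claim that
\begin{equation}\label{eq:G}
|G(z)|\le e^{4\ell|x|}\quad\forall|z|\le J,\qquad\qquad
G(x)\ge e^{-x}\quad\forall x\in[1,J].
\end{equation}
By (\ref{eq:Phi}), the real part of $z^2/J+e_j(z)$ is at most $2|x|$, and it is
nonnegative when $z$ is real. Hence
\[
\sum_{j\ge2J}\pi_je^{Jw_j}\le G(J)\le e^JF(J)
=\exp\Bigl(J+\sum_{k=0}^{J-1}g(k)\Bigr)\le e^{(1+\ell)J}.
\]
H\"older's inequality now gives $\sum_{j\ge2J}\pi_je^{xw_j}\le e^{(1+\ell)x}$ for
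$0\le x\le J$. For $x<0$ the same sum is at most $e^{\ell|x|}$, because
$w_j\ge\log(2J/\Lambda)\ge-\ell$. This proves the upper bound. For $1\le x\le J$,
Jensen's inequality gives
\[
G(x)\ge\sum_{j\ge2J}\pi_j(j/\Lambda)^x
\ge\Bigl(\sum_{j\ge2J}\pi_jj/\Lambda\Bigr)^x\ge(1-2\eta)^x\ge e^{-x}.
\]

Let $\Gamma=C_2\ell^3$, where $C_2\ge e^4$ is a large constant fixed in Step 4,
and put
\[
\tau=\log(2\Gamma),\qquad u=\bigl(\log(|q|/\Gamma)\bigr)_+,\qquad
h(z)=\frac1\pi\int_{-J}^J\frac{x\,u(it)}{|z-it|^2}\,dt\quad(x>0).
\]
The function $u$ is continuous and subharmonic. The function $h$ is nonnegative
and harmonic, with boundary values $u(iy)$ for $|y|<J$. By (\ref{eq:first}), for
all sufficiently large $C_2$,
\begin{equation}\label{eq:u0}
u(z)\le C\beta J\qquad\forall|z|\le J .
\end{equation}

For $|y|\le J/2$, (\ref{eq:G}) and Cauchy's estimate with radius $1/\ell$ give
$|G'(iy)|\le e^4\ell$. Hence $|D(iy)|\le2\Gamma e^{u(iy)}$. Consider the
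subharmonic function $\log|D|-\tau-h+Mx$ on the half-disc $x>0$, $|z|<J/2$. Its
upper limit on the diameter is at most 0, and by (\ref{eq:D0}) it is at most $CJ$
throughout. Seen from a point with $|z|\le J/4$, the semicircle has harmonic
measure at most $Cx/J$. At such points the function is therefore at most $C_1x$,
where $C_1$ does not depend on $C_2$. We now fix $\eta$ so that
$\log(1/\eta)\ge C_1+20$. Since $M\ge\log(1/\eta)$,
\begin{equation}\label{eq:D}
\log|D(z)|\le\tau+h(z)-20x\qquad\forall x>0,\ |z|\le J/4 .
\end{equation}

\medskip\noindent
\emph{Step 4. Where $G$ is not too small, $q$ is bounded.} On $|z|<J$ define
\[
v=(\log|G|+6x-3h-\tau)_+\quad\mbox{for } x>0,\qquad v=0\quad\mbox{for } x\le0 .
\]
By (\ref{eq:G}), $v\le(10\ell x-\tau)_+$. Thus $v$ vanishes near the imaginary
axis, and it is continuous and subharmonic. We claim that
\begin{equation}\label{eq:disjoint}
u(z)v(z)=0\qquad\forall|z|\le J/8 .
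\end{equation}

Suppose $|z_0|\le J/8$ and $v(z_0)>0$. Put $x_0=\operatorname{Re}z_0$ and
$b=\log|G(z_0)|$, so that $b>\tau+3h(z_0)-6x_0$. On the disc $|z-z_0|\le x_0/2$,
Harnack's inequality gives $h\le3h(z_0)$. By (\ref{eq:D}) and (\ref{eq:G}), on
this disc
\[
\log|D|\le b-4x_0,\qquad\log|G|\le b+12\ell x_0 .
\]
Apply (III) to $(\log|G|-b+x_0)_+$, with $R=x_0/2$ and $r=cx_0/\ell^2$. If this
function had a zero on every circle about $z_0$ with radius in $[2r,x_0/4]$, we
would have $\theta\le2\pi$ on that range, and hence
\[
x_0\le13C\ell x_0(8r/x_0)^{1/2}.
\]
This is false when $c$ is a small enough absolute constant. So there is a radius
$t\in[2cx_0/\ell^2,x_0/4]$ such that $\log|G|>b-x_0$ on $|z-z_0|=t$.

On that circle $|G'/G-q|=|D/G|\le e^{-3x_0}$. Since $q$ is a polynomial, the
argument principle shows that the number of zeros of $G$ inside is at most
$te^{-3x_0}<1$. There are therefore none, and $|D(z_0)/G(z_0)|\le1$ by the
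maximum principle. The function $b+12\ell x_0-\log|G|$ is nonnegative and
harmonic inside the circle, so its gradient at the center satisfies
\[
|G'(z_0)/G(z_0)|\le24\ell x_0/t\le C\ell^3 .
\]
Thus $|q(z_0)|\le1+C\ell^3$, where $C$ does not depend on $C_2$. Fixing $C_2$
large enough gives $u(z_0)=0$, which proves (\ref{eq:disjoint}).

\medskip\noindent
\emph{Step 5. The growth of $u$ is at most linear.} Apply (\ref{eq:two}) to $u$
and $v$ on the disc of radius $J/16$ about $iy$, using (\ref{eq:u0}),
(\ref{eq:disjoint}) and $v\le10\ell x_+$. With $\omega=C_3\ell\beta$, we obtain
for $|y|\le J/16$ and $0<s\le J/16$ that
\begin{equation}\label{eq:imp}
v(s+iy)\ge s/2\quad\Longrightarrow\quad u\le\omega s\ \mbox{ on }\ |z-iy|\le s .
\end{equation}
We take $C_3$ so large that, by (\ref{eq:u0}) and (\ref{eq:first}), also
\begin{equation}\label{eq:outer}
u(z)\le\omega J/128\quad\forall|z|\le J,\qquad\qquad
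|f'(z)|\le C\ell e^{\omega|z|}\quad\forall|z|\ge J .
\end{equation}
We shall prove that
\begin{equation}\label{eq:linear}
u(z)\le\omega\max(|z|,\tau)\qquad\forall|z|\le J .
\end{equation}
If $\tau>J/128$, this follows from (\ref{eq:outer}). Assume therefore that
$\tau\le J/128$, and let
\[
\mathcal R=\{r\in[\tau,J/128]:h(r)\le r\}.
\]
This set is closed. For small $\varepsilon$ we have $\omega\le1$, so
(\ref{eq:outer}) shows that $J/128\in\mathcal R$.

Let $r\in\mathcal R$. The ratio $h(s)/s$ is nonincreasing in $s>0$. Hence, for
$r\le s\le J/16$, (\ref{eq:G}) gives $v(s)\ge-s+6s-3s-s=s$. By (\ref{eq:imp})
with $y=0$, together with (\ref{eq:outer}),
\begin{equation}\label{eq:ur}
u(z)\le\omega\max(|z|,r)\qquad\forall|z|\le J .
\end{equation}
Next define $\tilde v$ in the same way as $v$, but with $6x$ replaced by $11x/2$.
Then $\tilde v$ is positive exactly where $x>0$ and $v>x/2$, and
$\tilde v(r)\ge r/2$. Its angular measure on circles about 0 satisfies
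$\theta(t)\le\pi$. By (III) with $R=J/8$,
\[
\frac r2\le C\ell J\exp\Bigl(-\pi\int_{2r}^{J/16}\frac{dt}{t\theta(t)}\Bigr),
\qquad\mbox{so}\qquad
\int_{2r}^{J/16}\Bigl(\frac\pi{\theta(t)}-1\Bigr)\frac{dt}t\le\log(C\ell).
\]
Since $\pi-\theta\le\pi(\pi/\theta-1)$, the set
$W=\{z:x>0,\ 2r\le|z|\le J/16,\ v(z)\le x/2\}$ satisfies
\[
\iint_W\frac{dx\,dy}{|z|^2}\le\pi\log(C\ell).
\]
Let $2r\le|y|\le J/32$. By (\ref{eq:ur}), $u(iy)/\omega\le|y|$. By
(\ref{eq:imp}), each point $s+iy$ with $0<s<u(iy)/\omega$ lies in $W$, and its
squared modulus is at most $2y^2$. Therefore
\[
\int_{2r\le|y|\le J/32}\frac{u(iy)}{y^2}\,dy\le2\pi\omega\log(C\ell).
\]
Using (\ref{eq:ur}) for $|y|\le2r$ and (\ref{eq:outer}) for $|y|\ge J/32$, we
find
\[
\frac{h(r)}r=\frac1\pi\int_{-J}^J\frac{u(iy)}{r^2+y^2}\,dy
\le\frac\omega\pi\Bigl(8+2\pi\log(C\ell)+\frac12\Bigr)
\le C\varepsilon\ell^2e^{-\ell/2}\le\frac12
\]
for small $\varepsilon$. Thus $\mathcal R$ is also open in $[\tau,J/128]$, and it
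must be the whole interval. Taking $r=\tau$ in (\ref{eq:ur}) proves
(\ref{eq:linear}).

\medskip\noindent
\emph{Step 6. Conclusion.} For small $\varepsilon$ we have
$\omega\tau=C_3\varepsilon\ell e^{-\ell/2}\log(2C_2\ell^3)\le1$. By
(\ref{eq:linear}) and (\ref{eq:outer}),
\[
|f'(z)|\le C\ell^3e^{\omega|z|}\qquad\forall z\in\mathbb C .
\]
Now $\log\zeta_k$ is the $k$th forward difference of $f$ at 0, so it equals
$f^{(k)}(s)$ for some $s\in[0,k]$. Cauchy's estimate for $f'$ on the circle of
radius $(k-1)/\omega$ about $s$ gives
\[
|\log\zeta_k|\le(k-1)!\Bigl(\frac\omega{k-1}\Bigr)^{k-1}C\ell^3e^{2k}
\le(C\ell^3\omega)^{k-1}\le(C\varepsilon)^{k-1},
\]
because $\ell^4e^{-\ell/2}$ is bounded. Since $\varepsilon\le2d/(\eta\Lambda)$,
the theorem follows on taking $C_0$ large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cy:fano}]
Given $X^\nu=1$, the remaining neurons follow a homogeneous model of order $d$,
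with equal rates $p\zeta_2$ and interaction factors $\zeta_k'=\zeta_k\zeta_{k+1}$.
Its mean count is $\Lambda'=(\nu-1)p\zeta_2$. If $\Lambda'\le2C_0d$, the first
assertion is clear. Otherwise $d<\nu-1$, and Theorem \ref{tm:main} gives
\[
\log\zeta_2=\sum_{k=2}^d(-1)^k\log\zeta_k'
\le\sum_{k\ge2}\Bigl(\frac{C_0d}{\Lambda'}\Bigr)^{k-1}\le\frac{2C_0d}{\Lambda'} .
\]
Hence $(\nu-1)p(\zeta_2-1)=\Lambda'(1-1/\zeta_2)\le\Lambda'\log\zeta_2\le2C_0d$.
The second assertion follows from (\ref{eq:fano}).
\end{proof}

Two of our constructions first produce distributions in which some $P_A$ vanish.
The following lemma turns them into models.

\begin{lm}\label{lm:pos}
Consider a distribution for which the family $\mathcal S$ of possible values of
the spiking set $\{i:X^i=1\}$ is closed under taking subsets. Suppose that
$\log P_A=\sum_{\emptyset\ne\Xi\subseteq A}\alpha_\Xi$ for $A\in\mathcal S$,
where $\alpha_\Xi=0$ for $|\Xi|>d$. Let $\mathcal B$ be a family of sets of size
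at most $d$, and let $N(A)$ be the number of its members contained in $A$. Suppose
that $N(A)=0$ if and only if $A\in\mathcal S$, and that $N(B)>N(A)$ whenever
$A\notin\mathcal S$ and $B\supsetneq A$. Then, for all large $t$, the numbers
\[
P_A^t=\exp\Bigl(\sum_{\emptyset\ne\Xi\subseteq A}\alpha_\Xi-tN(A)\Bigr)
\]
are the joint spiking probabilities of a model of order $d$.
\end{lm}

\begin{proof}
By M\"obius inversion, it suffices to show that
$\sum_{B\supseteq A}(-1)^{|B\setminus A|}P_B^t>0$ for every $A$, since these sums
add up to $P_\emptyset^t=1$. As $t\to\infty$, $P_B^t\to P_B$ for all $B$. If
$A\in\mathcal S$, the sum tends to the original probability that the spiking set
equals $A$, which is positive. If $A\notin\mathcal S$, the sum divided by $P_A^t$
tends to 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:sharp}]
(a) We use products of independent Bernoulli variables, a device of Park, Park and
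Shin (1996). For each set $S$ of $d$ neurons let $Z_S\in\{0,1\}$ be independent,
with $\log P(Z_S=1)=-1/\binom{\nu-1}{d-1}$, and put $X^i=\prod_{S\ni i}Z_S$.
Counting the sets $S$ that meet $A$ by inclusion and exclusion gives
\[
\log P_A=\sum_{k=1}^d(-1)^k\binom{|A|}k\binom{\nu-k}{d-k}\Big/\binom{\nu-1}{d-1}.
\]
So $p=1/e$ and $(-1)^k\log\zeta_k=(d-1)_{k-1}/(\nu-1)_{k-1}$. The geometric mean
of the factors of $(d-1)_{k-1}$ is at least
$[(d-1)!]^{1/(d-1)}\ge(d-1)/e\ge d/(2e)$. Since $\nu=e\Lambda$ and $2e^2<15$,
the result follows.

(b) Put $\Lambda'=(\nu-1)p\zeta$ and $m=\lfloor\Lambda'\rfloor+2$. By hypothesis
$\nu p\le\Lambda'<\nu-1$, so $m\le\nu$ and $1<1+\Lambda'<m$. A random variable
$Y$ with values in $\{m-1,m\}$ and mean $1+\Lambda'$ exceeds $\nu p$, and hence
$\E(\nu p/Y)<1$. After a small perturbation that preserves the mean and this
inequality, we may assume that $Y$ takes each of the values $1,\ldots,m$, and no
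others, with positive probability.

Let $P(K=j)=\nu pP(Y=j)/j$ for $j\ge1$, and put the remaining positive mass at
$0$. Given $K$, choose the spiking set uniformly. Then $\E K=\nu p$ and
$\E K(K-1)=\nu p\Lambda'$, so $p_i=p$ and $P_{\{i,j\}}=p^2\zeta$. Here
$\mathcal S=\{A:|A|\le m\}$. Define $\alpha_\Xi$ by M\"obius inversion for
$|\Xi|\le m$ and set it to 0 otherwise. Apply Lemma \ref{lm:pos} with
$\mathcal B$ the family of all sets of size $m+1$. The result is a homogeneous
model of order $m+1$. Since $m\ge2$, the probabilities for single neurons and for
pairs are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:het}]
All sums of bits are taken modulo 2. The neurons are the pairs $(i,y)$, where
$i\in\{1,\ldots,R\}$ is a \emph{group} and $y=(y_j)_{j\ne i}$ is a \emph{label}
of $R-1$ bits. To neurons $(i,y)$ and $(j,y')$ in different groups assign the
parity $y_j+y_i'$. Call a set of neurons \emph{admissible} if its members lie in
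distinct groups and the three parities within each of its triples add to 0.

With probability $1/2$ let no neuron spike. Otherwise draw independent fair bits
$s_i$, one for each group, and $b_{ij}=b_{ji}$, one for each pair of groups. In
group $i$ select the neuron with label $y^i_j=b_{ij}+s_i$. Let each selected
neuron spike independently with probability $a=2^Rp\in[1/2,1)$.

Fix a set $I$ of $k\ge1$ groups. The selected neurons in groups $i$ and $j$ have
parity $s_i+s_j$, so the selection in $I$ is admissible. Conversely, take an
admissible choice of labels $(y^i)_{i\in I}$ and fix $i_0\in I$. Put $s_{i_0}=0$,
and let $s_i$ be the parity between the neurons chosen in groups $i$ and $i_0$.
Admissibility gives $y^i_j+y^j_i=s_i+s_j$, so $b_{ij}=y^i_j+s_i$ is symmetric on
$I$. Every admissible choice can therefore be selected.

The selected labels are a linear function of the random bits, so they are uniform
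over the admissible choices. Such a choice is specified freely by the $k(R-k)$
bits $y^i_j$ with $i\in I$ and $j\notin I$, the $\binom k2$ bits $y^i_j$ with
$i<j$ in $I$, and the $k-1$ bits $s_i$ with $i\in I\setminus\{i_0\}$. This makes
$kR-\binom k2-1$ bits in all. Hence, for admissible $A$ of size $k\ge1$,
\[
P_A=\frac12\,a^k\,2^{-kR+\binom k2+1}=p^k\,2^{\binom k2}.
\]
The last expression is also correct for $k=0$. Since $a<1$, the family
$\mathcal S$ consists exactly of the admissible sets.

We apply Lemma \ref{lm:pos} with $\alpha_\Xi=\log p$ for singletons,
$\alpha_\Xi=\log2$ for pairs and $\alpha_\Xi=0$ otherwise. Let $\mathcal B$
consist of the inadmissible pairs and triples. We must check that adding a neuron
to an inadmissible set $A$ increases $N$. If the new neuron shares a group with a
member of $A$, it creates a new inadmissible pair. If $A$ contains an inadmissible
pair, the new neuron completes it to a new inadmissible triple. In the remaining
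case all groups are distinct and $A$ contains a triple of odd total parity. Among
these three neurons and the new one, the totals of the four triples add to 0,
because each pair is counted twice. So some triple containing the new neuron is
odd.

The lemma gives a model of order three with equal rates $p$. Pairs in different
groups have $\zeta=2$, pairs in one group have $\zeta=2e^{-t}$, and triples have
$\zeta\in\{1,e^{-t}\}$. The fraction of pairs lying in one group is
$(2^{R-1}-1)/(\nu-1)<1/R$. By (\ref{eq:fano}),
\[
\frac{\Var K}{\E K}\ge1-p+p\bigl[(R-1)2^{R-1}-(2^{R-1}-1)\bigr]
=1+\frac{a(R-2)}2\ge\frac{R+2}4\ge\frac14\log_2\frac1p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pn:low}]
Take a model of order two, fix $i$, and let $A=\{j\ne i:\zeta_{\{i,j\}}>1\}$. Then
\[
1\ge\frac{P_{A\cup\{i\}}}{P_A}=p\prod_{j\in A}\zeta_{\{i,j\}}
\ge p+p\sum_{j\ne i}(\zeta_{\{i,j\}}-1).
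\]
Averaging over $i$ and using (\ref{eq:fano}) proves the first bound.

For order three we average over random subsets, as is standard in the polynomial
method [Nisan and Szegedy (1994)]. Let $S$ be the spiking set. Independently, let
$B$ contain each neuron with probability $t$, and put
$\psi(t)=-t^{-1}\E\log P_{B\cap S}$. By (\ref{eq:model}), $\psi$ is a polynomial
of degree at most two, and
\[
\psi'(0)=-p^2\sum_{i<j}\zeta_{\{i,j\}}\log\zeta_{\{i,j\}} .
\]
Given $B$, the number $P_{B\cap S}$ is at least the probability of the observed
pattern $(X^i)_{i\in B}$. The entropy of that pattern is at most
$|B|p\log(e/p)$. Hence $0\le\psi\le\Lambda\log(e/p)$ on $[0,1]$, and
\[
-\psi'(0)=3\psi(0)-4\psi(1/2)+\psi(1)\le4\Lambda\log(e/p).
\]
Since $\zeta-1\le\zeta\log\zeta$, the second bound follows from (\ref{eq:fano}).
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

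Amari, S., Nakahara, H., Wu, S. and Sakai, Y. (2003). Synchronous firing and
higher-order interactions in neuron pool. \emph{Neural Comput.} \textbf{15}
127--142.

Ambartzumian, R. V. and Sukiasian, H. S. (1991). Inclusion-exclusion and point
processes. \emph{Acta Appl. Math.} \textbf{22} 15--31.

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error
and zero-error quantum algorithms. In \emph{Proc. 40th FOCS}. arXiv:cs/9904019.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at
equally spaced points. \emph{SIAM J. Math. Anal.} \textbf{23} 970--983.

Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem.
arXiv:2106.14078.

Frommer, F. (2025). The Kirkwood closure point process: A solution of the
Kirkwood--Salsburg equations for negative activities. arXiv:2506.08242.

Kass, R. E., Kelly, R. C. and Loh, W.-L. (2011). Assessment of synchrony in
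multiple neural spike trains using loglinear point process models. \emph{Ann.
Appl. Stat.} \textbf{5} 1262--1292.

Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point
processes. \emph{J. Stat. Phys.} \textbf{129} 417--439.

Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math.
Z.} \textbf{44} 612--618.

Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry
of polynomials. arXiv:1908.09020.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real
polynomials. \emph{Comput. Complexity} \textbf{4} 301--313.

Park, C. G., Park, T. and Shin, D. W. (1996). A simple method for generating
correlated binary variates. \emph{Amer. Statist.} \textbf{50} 306--310.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge Univ.
Press.

Roverato, A., Lupparelli, M. and La Rocca, L. (2013). Log-mean linear models for
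binary data. \emph{Biometrika} \textbf{100} 485--494.

Seidel, J. J. (1976). A survey of two-graphs. In \emph{Colloquio Internazionale
sulle Teorie Combinatorie} \textbf{I} 481--511. Accad. Naz. Lincei, Rome.

Tsuji, M. (1959). \emph{Potential Theory in Modern Function Theory}. Maruzen,
Tokyo.

Wong, C. H. and Ben Chaouch, Z. (2026). A practical guide to simulating correlated
binary outcomes. arXiv:2607.16801.

\endgroup
\end{document}
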